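\documentclass[preprint]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cop}{\mathsf{c}}
\newcommand{\rob}{\mathsf{r}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}

\title{The stationarity index of Cops and Robbers games with randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Simard, Desharnais and Laviolette solve their Generalized Probabilistic Cops and Robbers (GPCR) games with a recursion $w_n$, the probability of capture within $n$ turns. They state that if this recursion becomes stationary in a game with $m$ states, then it does so within $m$ turns. We show that this can fail when the robbers have choices to make, and we determine the correct bound. Consider the games with $m\geq4$ states whose transition probabilities are multiples of $1/q$, and let $Q=q^{2m-5}$. The latest turn at which a state can become stationary lies between $(Q-1)\ln q$ and $Q(\ln q+64)$. It is thus $\Theta(4^m)$ for fair coins, and asymptotic to $Q\ln q$ as $q$ grows. The same bounds hold for the worst-case horizon from which all optimal actions preserve the value of the infinite game, whether or not the recursion is stationary. The upper bound removes a factor linear in the number of states from the usual analysis of value iteration. We also show that deciding whether a given state is stationary is at least as hard as the value problem for simple stochastic games.
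\end{abstract}

\end{frontmatter}

\tableofcontents

\section{Introduction}

In the game of Quilliot \cite{Quilliot} and of Nowakowski and Winkler \cite{NW}, a cop and a robber move in turn on a finite graph, and the cop tries to reach the robber's vertex. One solves it by computing, for $n=0,1,2,\dots$, the set of states from which the cop wins within $n$ turns. These sets grow until two consecutive ones agree, so the computation takes no more rounds than there are states. The same argument applies to the general deterministic games of Bonato and MacGillivray \cite{BM}.

Randomness entered the subject through variants such as the drunk robber, studied by Kehagias and Pra\l{}at \cite{KP} and by Komarov and Winkler \cite{KW}. In 2020, Simard, Desharnais and Laviolette \cite{SDL} gathered such variants in one model, the GPCR games. Their counterpart of the growing sets is the probability $w_n(s)$ of capture within $n$ turns from a state $s\in S$. This sequence may increase forever. Section~2.6 of \cite{SDL} asserts, however, that when it is eventually constant, it is constant from $n=|S|$ on. A polynomial test for stationarity is deduced from this bound.

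The present paper determines how late stationarity can occur. The bound $|S|$ is right when the robbers have no choices (Corollary~\ref{cor:valid}), but in general no function of $|S|$ alone is a bound (Example~\ref{ex:small}). Suppose that there are $m\geq4$ states and that all transition probabilities are multiples of $1/q$. Theorems~\ref{thm:lower} and~\ref{thm:upper} place the worst case between
\[
(q^{2m-5}-1)\ln q\qquad\text{and}\qquad q^{2m-5}(\ln q+64).
\]
These theorems also answer a question that concerns all such games, stationary or not. An example on the $5$-cycle in \cite[Section~2.2]{SDL} shows that the best move can depend on the number of turns left. How many turns must be left before the players stop using actions that lose value in the infinite game? The same two bounds hold for this number, which we call a \emph{turnpike horizon} after Shapiro \cite{Shapiro}.

The recursion $w_n$ is an instance of value iteration for the simple stochastic games of Condon \cite{Condon}, and the closest earlier work belongs to that literature. Ibsen-Jensen and Miltersen \cite{IM} analysed its worst-case rate of convergence in games with $r$ fair coin tosses. Combined with the least possible distance between two values, this rate gives their bound of $O(r2^r)$ iterations. Chatterjee and Ibsen-Jensen \cite{CI} let the maximizer choose between one coin toss and waiting for a long run of successes, and showed that the best choice changes at an exponentially large horizon. Our extremal game adapts their gadget, with the choice handed to the robber. Varonka and Watanabe \cite{VW} proved that exact convergence of value iteration from below is decidable for Markov decision processes without end components. We borrow their notion of a tight action, and Proposition~\ref{prop:char} is a two-player version of their argument.

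The main work lies in the upper bound, which is sharp because it does not treat the rate of convergence and the distance between values separately. We show that a robber who delays the end of the play for nearly as long as possible must give up a large amount of value, unless the values of the game have a small common denominator (Lemma~\ref{lem:escape}). In the setting of \cite{IM}, it follows that $O(2^r)$ iterations put all distinct values in the right order, and this order of magnitude is optimal (Theorem~\ref{thm:ssg}).

Section~\ref{sec:model} recalls the model, characterizes the stationary states and discusses the complexity of recognizing them. Section~\ref{sec:lower} gives the construction and Section~\ref{sec:upper} the matching bound. Section~\ref{sec:conclusion} lists some open questions, and the appendix treats simple stochastic games.

\section{Stationarity in GPCR games}\label{sec:model}

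We use the model of \cite{SDL}. There, the set of states is written as a product of three arbitrary sets; this plays no role here.

\begin{definition}
A \emph{GPCR game} has a finite set of states $S$, an initial state $i_0$ and a set $F\subseteq S$ of final states. In each state, the cops and the robbers each have a finite non-empty set of playable actions, and each action determines a distribution for the next state. Final states are never left. A turn consists of a move of the cops followed by a move of the robbers, and the cops win if $F$ is reached. The game has \emph{denominator} $q$, for an integer $q\geq2$, if all its transition probabilities are multiples of $1/q$.
\end{definition}

Throughout, $m=|S|$. It is convenient to count moves instead of turns. A \emph{position} is a pair $(s,\cop)$ or $(s,\rob)$, formed by a state and the side about to move. It is final if $s\in F$. We regard each action $a$ as attached to one position, and write $P_af$ for the expected value of a function $f$ at the next position. Let $v_0$ be the indicator function of the final positions, and let
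\begin{equation}\label{eq:rec}
v_{t+1}(x)=
\begin{cases}
\max_a P_av_t,&\text{if the cops move at }x,\\
\min_a P_av_t,&\text{if the robbers move at }x,
\end{cases}
\end{equation}
where $a$ ranges over the actions at $x$. The recursion of \cite{SDL} is $w_n(s)=v_{2n}(s,\cop)$.

The sequence $(v_t)$ is non-decreasing, and its limit $v$ is a fixed point of \eqref{eq:rec}. We write $w_\infty(s)=v(s,\cop)$. An action $a$ at $x$ is \emph{tight} if $P_av=v(x)$, so every position has a tight action. We rely on the following classical result \cite{Condon,GH}; see also \cite[Section~2.4 and the appendix]{SDL}.

\begin{theorem}\label{thm:known}
The value of the infinite game started at $x$ is $v(x)$. The cops have a memoryless strategy $\sigma$, made of tight actions, that wins with probability at least $v(x)$ from every position $x$, against every strategy of the robbers.
\end{theorem}

We can now name the two quantities under study.

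\begin{definition}
A state $s$ is \emph{stationary} if $w_n(s)=w_\infty(s)$ for some $n$, and the least such $n$ is its \emph{index}.

An action is \emph{optimal with $n$ turns left} if it attains the maximum defining $v_{2n}$, for the cops, or the minimum defining $v_{2n-1}$, for the robbers. The \emph{turnpike horizon} of the game is the least $N\geq1$ such that, for all $n\geq N$, every action that is optimal with $n$ turns left is tight.
\end{definition}

The index can already exceed $|S|$ in one of the concrete games of \cite{SDL}.

\begin{example}[\bf Cop and Fast Defending Robber]\label{ex:small}
In this game \cite[Section~3.3]{SDL}, the robber survives the crossing of each edge incident to the cop with a prescribed probability. Take two adjacent vertices $1$ and $2$, each with a loop that the robber must cross in order to stay in place. Let the survival probability be $1-1/q$ on the loop at $1$, let it be $1/q$ on the edge $12$, and let it be $1$ on the loop at $2$.

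Start with both players on vertex $1$. The cop can do no better than to stay there. The robber either stays for all the remaining turns or crosses to vertex $2$ at once. Hence
\[
w_n=1-\max\{(1-1/q)^n,\,1/q\}.
\]
This sequence increases strictly for at least $(q-1)\ln q$ turns and is then constant, while the number of states does not depend on $q$.
\end{example}

The example locates the gap in the argument of \cite{SDL}. That argument bounds the length of the winning plays when both sides follow strategies that are optimal for a long horizon. With only $|S|$ turns left, the robber may do better with another strategy.

\subsection{The stationary states}

Let $Z_0$ consist of the final positions and the positions of value $0$. Obtain $Z_{i+1}$ by adding to $Z_i$
\begin{enumerate}
\item each position of the cops at which \emph{some} tight action surely leads to $Z_i$;
\item each position of the robbers at which \emph{every} tight action surely leads to $Z_i$.
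\end{enumerate}
As there are $2m$ positions, $Z_i=Z_{2m}$ for all $i\geq2m$.

\begin{proposition}\label{prop:char}
There is an integer $t_0\geq0$ such that, for all $t\geq t_0$, each minimum in \eqref{eq:rec} is attained by a tight action. A state $s$ is stationary if and only if $(s,\cop)\in Z_{2m}$. In that case its index is at most $\lceil t_0/2\rceil+m$, for any such $t_0$.
\end{proposition}

\begin{proof}
The integer $t_0$ exists because $v_t\to v$ and there are finitely many actions.

We show by induction that $v_t(x)=v(x)$ implies $x\in Z_t$. This is clear for $t=0$. Suppose that $v_{t+1}(x)=v(x)$. Let $a$ be an action attaining the maximum in \eqref{eq:rec} if the cops move at $x$, and any tight action if the robbers do. In both cases,
\[
v(x)=v_{t+1}(x)\leq P_av_t\leq P_av\leq v(x).
\]
Thus $a$ is tight and $v_t=v$ at all its outcomes. These outcomes lie in $Z_t$, so $x\in Z_{t+1}$.

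Conversely, we show that $v_{t_0+i}=v$ on $Z_i$. This is clear for $i=0$. Assume it for $i$, and let $x\in Z_{i+1}\setminus Z_i$. If the cops move at $x$, some action satisfies $P_av_{t_0+i}=v(x)$. If the robbers move, all tight actions satisfy this equality, and one of them attains the minimum. In both cases $v_{t_0+i+1}(x)=v(x)$. On $Z_i$ the equality persists by monotonicity. Taking $i=2m$ ends the proof.
\end{proof}

\begin{corollary}\label{cor:valid}
Suppose that all actions of the robbers at positions of positive value are tight. Then every stationary state has index at most $|S|$. This applies when the robbers have a single action in each state, and also when all positions have value $0$ or $1$.
\end{corollary}

\begin{proof}
At a position of value $0$, a tight action always attains the minimum. We may therefore take $t_0=0$.
\end{proof}

In particular, the bound of \cite{SDL} holds for deterministic games and for the Cop and Drunk Robber game on a connected graph.

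\subsection{The computational complexity of stationarity}

Given $w_\infty$, Proposition~\ref{prop:char} finds the stationary states with polynomially many operations. We show that some knowledge of the values is also necessary.

A \emph{simple stochastic game} is played by moving a token on a finite directed graph. Apart from a target and dead ends, each vertex belongs to Max, belongs to Min, or is a \emph{coin vertex}, where one of two outgoing arcs is chosen uniformly. Max wants to reach the target. The \emph{value problem} asks whether the value of the initial vertex exceeds $1/2$ \cite{Condon}. A quasipolynomial algorithm for a larger class of games has recently been announced \cite{OpenAI}, but we know of no polynomial one.

\begin{proposition}\label{prop:hard}
The value problem reduces in polynomial time to deciding whether a given state of a GPCR game with denominator $2$ is stationary.
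\end{proposition}

\begin{proof}
Let $\nu$ be the value of the initial vertex $i_0$. Whether $\nu=0$ is decided by solving the deterministic reachability game in which Max also controls the coins, so we assume $\nu>0$.

Take the vertices as states, the target being final. The cops make the moves of Max and toss the coins, the robbers make the moves of Min, and each side leaves the other states unchanged. Then $w_\infty(i_0)=\nu$. Add an absorbing non-final state, and two states $d$ and $s$ that the cops leave unchanged. At $d$, the only action of the robbers leads to $d$ or to $i_0$ with equal probabilities. Hence $w_n(d)\to\nu$ and $w_n(d)\leq(1-2^{-n})\nu<\nu$.

At $s$, the robbers either move to $d$ or toss a coin between the target and the absorbing non-final state. Thus $w_n(s)=\min\{w_{n-1}(d),1/2\}$, which is eventually constant if and only if $\nu>1/2$.
\end{proof}

\section{A game that becomes stationary late}\label{sec:lower}

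In Example~\ref{ex:small}, the robber compares a large risk taken once with a small risk taken at every turn. We now use all the available states, and both moves of each turn, to reduce the second risk.

\begin{example}[\bf Waiting Robber]\label{ex:ladder}
Let $\ell=m-2$ and $\theta=1-1/q$. The states are $s_1,\dots,s_\ell$, a jail $s_{\ell+1}$ and a hideout. The last two are absorbing, the jail is the only final state, and $i_0=s_1$. For $1\leq i\leq\ell$, the actions are as follows.
\begin{enumerate}
\item The cop has one action at $s_i$. It leads to $s_i$ with probability $1/q$, and to $s_1$ otherwise.
\item The robber can \emph{wait} at $s_i$. This leads to $s_{i+1}$ with probability $1/q$, and to $s_1$ otherwise.
\item At $s_1$ only, she can also \emph{flee}. This leads to the hideout with probability $1/q$, and to the jail otherwise.
\end{enumerate}
\end{example}

\begin{theorem}\label{thm:lower}
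Let $m\geq4$, $q\geq2$ and $Q=q^{2m-5}$. The Waiting Robber game has $m$ states and denominator $q$, and all its states are stationary. Its turnpike horizon and the index of its initial state are both at least $(Q-1)\ln q$.
\end{theorem}

\begin{proof}
Let $\pi_n$ be the probability of capture within $n$ turns from $s_1$ when the robber always waits. Say that an attempt begins each time she moves from $s_1$, and ends when the play is next in $s_1$ or in the jail. It ends in the jail if and only if $2\ell-1$ consecutive events of probability $1/q$ occur, which has probability $1/Q$. Attempts are independent and have bounded length, and at most one begins in each turn. Therefore
\[
1-\pi_n\geq(1-1/Q)^n\qquad\text{and}\qquad\pi_n\to1.
\]

The cop's move leaves $s_1$ unchanged, so $w_n(s_1)=v_{2n-1}(s_1,\rob)\leq\min\{\pi_n,\theta\}$ for $n\geq1$. If we had $w_n(s_1)<\theta$ for all $n$, fleeing would never be optimal. The recursion would then give $w_n(s_1)=\pi_n\to1$, a contradiction. Hence $s_1$ is stationary, with value $\theta$. Its index $I$ satisfies $\pi_I\geq\theta$, so $(1-1/Q)^I\leq1/q$. Since $-\ln(1-1/Q)\leq1/(Q-1)$, we obtain $I\geq(Q-1)\ln q$.

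For $2\leq i\leq\ell$ and $n>I$, the recursion reads
\[
w_n(s_i)-\theta=q^{-2}\bigl(w_{n-1}(s_{i+1})-\theta\bigr).
\]
By downward induction from the jail, each of these states is stationary and has value greater than $\theta$. In particular, waiting at $s_1$ is not tight. It is nevertheless optimal with $I-1$ turns left, because $w_{I-1}(s_1)<\theta$. The turnpike horizon is thus at least $I$.
\end{proof}

\section{A matching upper bound}\label{sec:upper}

This section shows that no game does substantially worse than Example~\ref{ex:ladder}, whatever its number of actions.

\begin{theorem}\label{thm:upper}
Let $m\geq4$, $q\geq2$ and $Q=q^{2m-5}$. In every GPCR game with $m$ states and denominator $q$, the turnpike horizon and the index of each stationary state are at most $Q(\ln q+64)$.
\end{theorem}

We first study the one-player problem that the robbers face once the strategy of the cops is fixed. The theorem is deduced in Subsection~\ref{sub:back}.

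\subsection{Stopping processes}

\begin{definition}
A \emph{stopping process} consists of a finite set $U$ of vertices, two sinks $\zero,\one\notin U$, and a finite non-empty set of actions at each $x\in U$. An action is a distribution on $U\cup\{\zero,\one\}$ whose probabilities are multiples of $1/q$. A \emph{policy} selects one action at each vertex of $U$. We require that under every policy, and from every vertex, a sink is reached almost surely.
\end{definition}

We use a standard fact about such processes \cite{BT}. Give each action $a$ a real reward $\rho(a)$. Then some policy maximizes the expected total reward from all vertices at once, and this maximum is the unique function $h$ that vanishes at the sinks and satisfies
\begin{equation}\label{eq:bellman}
h(x)=\max_a\bigl(\rho(a)+P_ah\bigr)\qquad(x\in U).
\end{equation}

Until Subsection~\ref{sub:back}, $v(x)$ denotes the least probability, over all policies, of ending in $\one$ from $x$. By the same fact, $v$ is the unique solution of $v(x)=\min_aP_av$ with $v(\zero)=0$ and $v(\one)=1$. The \emph{gap} of an action $a$ at $x$ is $g(a)=P_av-v(x)\geq0$. Let $D$ be the least common denominator of the values of $v$.

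Bounds on $D$ in terms of the number of vertices go back to \cite{Condon}; see \cite{ABS} for the sharp one. We need to count distinct values instead.

\begin{lemma}\label{lem:den}
If $v$ takes $k$ distinct values in $(0,1)$, then $D\leq q^k$.
\end{lemma}

\begin{proof}
Fix a policy whose actions have gap $0$, so that $v$ is harmonic for the resulting Markov chain. Let $\theta\in(0,1)$ be a value of $v$. The set $\{v=\theta\}$ is left almost surely, so one of its vertices has a successor of different value, and hence a successor of larger value. Grouping the successors of this vertex by value gives an equation
\[
q\theta=\sum_{\theta'}K_{\theta\theta'}\theta'+c_\theta ,
\]
where $\theta'$ ranges over the $k$ values in $(0,1)$, and $K_{\theta\theta'}$ and $c_\theta$ are non-negative integers. The matrix $K/q$ is substochastic. Its spectral radius is less than $1$, since from each value one can climb to the value $1$. Consequently
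\[
\det(qI-K)=q^k\exp\Bigl(-\sum_{j\geq1}\tfrac1j\tr\bigl((K/q)^j\bigr)\Bigr)
\]
is an integer between $1$ and $q^k$. By Cramer's rule, it is a common denominator.
\end{proof}

In the next two subsections we fix an even integer $u\geq4$, put $Q=q^{u-1}$, and assume that
\begin{equation}\label{eq:hyp}
\begin{gathered}
\text{either }|U|\leq u-1,\text{ or }|U|=u\text{ and}\\
\text{no action can lead from a vertex to itself in one step.}
\end{gathered}
\end{equation}

\subsection{The price of a slow policy}

Fix a policy, and let $P$ be its transition matrix. Let $f(x)$ be the probability of ending in $\one$ from $x$. The \emph{loss} of the policy is $L=f-v\geq0$. By telescoping, $L(x)$ is the expected sum of the gaps of the actions played from $x$. Let $p(x)$ be the probability that the chain started at $x\in U$ never returns to $x$. From any starting point, the expected number of visits to $x$ is at most $1/p(x)$.

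The next lemma says that this number can be close to its maximum only if the loss is large or $D$ is small.

\begin{lemma}\label{lem:escape}
Under assumption \eqref{eq:hyp}, every $x\in U$ satisfies
\[
\frac1{p(x)}\leq Q\qquad\text{and}\qquad
\frac1{p(x)}\leq Q\max\bigl\{2qL(x),\,D^{-1/4}\bigr\}.
\]
\end{lemma}

\begin{proof}
If $x$ is its own successor, then $|U|\leq u-1$. We then subdivide this loop with a new vertex that moves surely to $x$, and give it the values $v(x)$ and $f(x)$. This changes neither $p(x)$ nor the set of values of $v$, and it preserves the relations $v\leq Pv$ and $f=Pf$. So we assume that $|U|\leq u$ and that $x$ is not its own successor.

Let $\varphi(y)$ be the probability that the chain started at $y$ never visits $x$, with $\varphi(x)=0$. We have $L\geq PL$, and $L$ vanishes at the sinks. Stopping the chain at $x$ or at a sink gives $L(y)\geq(1-\varphi(y))L(x)$, that is,
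\begin{equation}\label{eq:super}
L(x)-L(y)\leq L(x)\varphi(y).
\end{equation}

Consider a set $B\subseteq U$ of size $b$ that contains $x$. Among the vertices of $B$ with a successor outside $B$, let $z$ be one at least distance from $x$ in the transition graph. Let $\alpha$ be the probability of following a fixed shortest path from $x$ to $z$, and let $Y$ have distribution $P(z,\cdot)$. We claim that
\begin{equation}\label{eq:path}
p(x)\geq\alpha\,\E[\varphi(Y)]\qquad\text{and}\qquad\alpha\geq\min\{1,q^{2-b}\}.
\end{equation}
The first inequality holds because the path does not return to $x$. The second is clear if $z=x$. Otherwise, the path and all successors of $x$ lie in $B$. If $x$ has only one successor, the first step is certain and at most $b-2$ steps follow. If it has several, one of them is off the path, which therefore has at most $b-2$ steps. This proves \eqref{eq:path}.

With $B=U$, the vertex $z$ has a sink among its successors, so $p(x)\geq q^{2-u}/q=1/Q$. This is the first bound. For the second, take
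\[
B=\{y\in U: v(y)=v(x)\text{ and }f(y)=f(x)\}.
\]
Lemma~\ref{lem:den} gives
\begin{equation}\label{eq:D}
D\leq q^{u-b+1}.
\end{equation}

\smallskip\noindent
\emph{Case 1: every successor $y$ of $z$ lies in $U$ and satisfies $f(y)=f(x)$.}
Let
\[
\Delta=v(Y)-v(x)=L(x)-L(Y).
\]
This is a multiple of $1/D$, and it is non-zero exactly when $Y\notin B$. Moreover $\E[\Delta]\geq0$, because $v(x)=v(z)\leq Pv(z)$. Writing $\Delta^+=\max\{\Delta,0\}$, we get from \eqref{eq:super} and \eqref{eq:path}
\[
L(x)p(x)\geq\alpha\,\E[\Delta^+].
\]
Suppose that $b\geq2$. Since $\Delta$ is not identically zero, it is positive at some successor, so $\E[\Delta^+]\geq1/(qD)$. Hence
\[
L(x)p(x)\geq q^{2-b}\cdot q^{-1}\cdot q^{-(u-b+1)}=q^{-u}.
\]
If $b=1$, then $z=x$ and $\Delta$ never vanishes. Hence
\[
L(x)p(x)\geq\E[\Delta^+]\geq\tfrac12\E|\Delta|\geq\frac1{2D}\geq\tfrac12q^{-u}.
\]
In both situations, $1/p(x)\leq2q^uL(x)=2qQL(x)$.

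\smallskip\noindent
\emph{Case 2: some successor $y$ of $z$ is a sink or satisfies $f(y)\neq f(x)$.}
We claim that there is a path from $z$ to a sink with at most $\lfloor(u-b)/2\rfloor$ internal vertices, none of them in $B$. This is clear if a successor is a sink. Otherwise, as $f$ is harmonic, $z$ has successors $y^+$ and $y^-$ with $f(y^+)>f(x)>f(y^-)$.

From $y^+$, a sink can be reached by a path along which $f$ does not decrease. Indeed, consider the vertices reachable from $y^+$ by such paths. If none were a sink, those among them that maximize $f$ would form, by harmonicity, a subset of $U$ that the chain cannot leave. Likewise, a sink can be reached from $y^-$ by a path along which $f$ does not increase. The two paths are disjoint and avoid $B$, so the shorter one proves the claim.

It follows that $p(x)\geq\alpha q^{-1-\lfloor(u-b)/2\rfloor}$. We distinguish three ranges of $b$.
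\begin{enumerate}
\item If $b=1$, then $1/p(x)\leq q^{u/2}\leq q^{u-1-u/4}\leq QD^{-1/4}$. Here we used \eqref{eq:D} and the fact that $u$ is even and at least $4$.
\item If $2\leq b\leq u-1$, then $1/p(x)\leq q^{b-1+(u-b)/2}=Qq^{-(u-b)/2}$. This is at most $QD^{-1/4}$, since \eqref{eq:D} gives $D\leq q^{2(u-b)}$.
\item If $b=u$, then $v$ and $f$ are constant on $U$, and $D\leq q$. Let $j/q>0$ be the probability of moving from $z$ to a sink. By \eqref{eq:path}, $1/p(x)\leq Q/j$. Harmonicity at $z$ shows that $f(x)$ is a multiple of $1/j$. If $L(x)=0$, then $D\leq j$, and so $1/p(x)\leq QD^{-1/4}$. Otherwise $L(x)\geq1/(jD)\geq1/(jq)$, and so $1/p(x)\leq qQL(x)$.
\end{enumerate}
The second bound holds in every case.
\end{proof}

\begin{corollary}\label{cor:time}
Assume \eqref{eq:hyp}. For a given policy, let $M$ be the largest expected time to reach a sink from a vertex, and let $\lambda=\max\{2q\max_xL(x),\,D^{-1/4}\}$. Then
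\[
M\leq Q\Bigl(2+\frac1{q-1}\Bigr)\qquad\text{and}\qquad M\leq5Q\sqrt\lambda.
\]
\end{corollary}

\begin{proof}
List $U$ as $x_1,x_2,\dots$ by increasing distance to the sinks. The distance of $x_i$ is at most $i$, so $p(x_i)\geq q^{-i}$. With Lemma~\ref{lem:escape}, this gives $1/p(x_i)\leq q^{\min\{i,u-1\}}$. Since $M\leq\sum_i1/p(x_i)$, the first bound follows. We also have $1/p(x_i)\leq Q\lambda$. Taking the geometric mean of the two estimates yields
\[
M\leq Q\sqrt\lambda\Bigl(1+\sum_{i\geq0}q^{-i/2}\Bigr)\leq5Q\sqrt\lambda.\qedhere
\]
\end{proof}

\subsection{The decay of the error}

Let $y_0$ be the indicator function of $\one$. Let $y_{t+1}(x)=\min_aP_ay_t$ on $U$, with the values at the sinks unchanged. This sequence is non-decreasing and bounded by $v$. We show that its error first falls to $1/q$ at a fixed exponential rate, and then halves in shorter and shorter periods.

\begin{proposition}\label{prop:decay}
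Under assumption \eqref{eq:hyp}, there is an integer $t_0\leq Q(2\ln q+126)$ such that $v-y_t<1/(qD)$ at all vertices, for all $t\geq t_0$.
\end{proposition}

\begin{proof}
The error $e_t=v-y_t$ is non-increasing in $t$, vanishes at the sinks, and satisfies
\[
e_{t+1}(x)=\max_a\bigl(P_ae_t-g(a)\bigr)\qquad(x\in U).
\]
Suppose that $e_t\leq\varepsilon$, that $n\geq1$, and that a function $h\geq0$ satisfies $h(x)\geq\varepsilon/n-g(a)+P_ah$ for every $x\in U$ and every action $a$ at $x$. Induction on $i$ gives $e_{t+i}\leq h+\varepsilon(1-i/n)$ for $0\leq i\leq n$. In particular,
\begin{equation}\label{eq:compare}
e_{t+n}\leq h.
\end{equation}

\smallskip\noindent
\emph{First phase.}
Let $H=Q(2+1/(q-1))$, and let $h_1$ solve \eqref{eq:bellman} when all rewards equal $1$. By Corollary~\ref{cor:time}, $h_1\leq H\leq3Q$. Applying \eqref{eq:compare} with $t=0$, $\varepsilon=1$ and $n=3Q$ gives $e_{3Q}\leq h_1/(3Q)$. Every action $a$ at $x$ satisfies
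\[
P_ah_1\leq h_1(x)-1\leq(1-1/H)h_1(x).
\]
Hence $e_{3Q+i}\leq(1-1/H)^ih_1/(3Q)\leq e^{-i/H}$. The error is thus at most $1/q$ at time
\[
3Q+\lceil H\ln q\rceil\leq2Q\ln q+4Q+1.
\]

\smallskip\noindent
\emph{Second phase.}
Suppose that $e_t\leq\varepsilon=2^{-j}/q$, where $1\leq2^j\leq D$. Let $n=\lceil10Q2^{-j/8}\rceil$. We show that $e_{t+n}\leq\varepsilon/2$.

Let $h$ solve \eqref{eq:bellman} for the rewards $\rho(a)=\varepsilon/n-g(a)$. We have $h\geq0$, because some policy uses only actions of gap $0$. Take a policy that achieves $h$, and define $L$, $M$ and $\lambda$ for it as above. Then
\[
0\leq h\leq\varepsilon M/n-L.
\]
So $L\leq\varepsilon M/n$, and \eqref{eq:compare} gives $e_{t+n}\leq\varepsilon M/n$. It remains to see that $M\leq n/2$, for which we use Corollary~\ref{cor:time}. If $\lambda=D^{-1/4}$, then
\[
M\leq5QD^{-1/8}\leq5Q2^{-j/8}\leq n/2.
\]
Otherwise $\lambda\leq2q\varepsilon M/n$, so $M^2\leq50Q^22^{-j}M/n$. Since $n^2\geq100Q^22^{-j}$, we again get $M\leq n/2$.

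After the stages $j=0,1,\dots,\lfloor\log_2D\rfloor$, the error is less than $1/(qD)$. We have $D\leq q^u\leq Q^{4/3}$ and $Q\geq8$, so $\log_2D\leq Q/2$. These stages therefore take at most
\[
\frac{10Q}{1-2^{-1/8}}+\log_2D+1\leq121Q+1
\]
steps. The two phases together take at most $2Q\ln q+125Q+2\leq Q(2\ln q+126)$ steps.
\end{proof}

\subsection{Back to GPCR games}\label{sub:back}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $v_t$ and $v$ be as in Section~\ref{sec:model}. We find an integer $t_0\leq Q(2\ln q+126)$ such that, for $t\geq t_0$, only tight actions attain the extrema in \eqref{eq:rec}. If $v$ is constant, all actions are tight and $t_0=0$ will do. Assume that it is not.

Let $U$ be the set of non-final positions of positive value. Merge the final positions into a sink $\one$ and the positions of value $0$ into a sink $\zero$. At the positions of the cops, keep only the action prescribed by the strategy $\sigma$ of Theorem~\ref{thm:known}. No policy can confine the play to a non-empty subset of $U$, since $\sigma$ wins with positive probability from each position of $U$. We thus have a stopping process. As the actions of $\sigma$ are tight, its value function is $v$. Induction on $t$ gives $y_t\leq v_t\leq v$.

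We check \eqref{eq:hyp} with $u=2m-4$. There is a final state, as otherwise $v\equiv0$, and it accounts for two positions. There is a position of value $0$, as otherwise every policy ends in $\one$ and $v\equiv1$. A tight action at this position leads to a second position of value $0$, which belongs to the other side. Hence $|U|\leq2m-4$. Since the sides alternate, no action leads from a position to itself.

Let $t_0$ be given by Proposition~\ref{prop:decay}, and let $t\geq t_0$. Then $0\leq v-v_t<1/(qD)$. All the numbers $P_av$, including those of the discarded actions, are multiples of $1/(qD)$. So if two actions satisfy $P_av<P_{a'}v$, then
\[
P_av_t\leq P_av\leq P_{a'}v-\frac1{qD}<P_{a'}v_t.
\]
Hence only tight actions attain the extrema in \eqref{eq:rec}.

The turnpike horizon is therefore at most $\lceil t_0/2\rceil+1$. By Proposition~\ref{prop:char}, each stationary state has index at most $\lceil t_0/2\rceil+m$. Both numbers are at most $Q(\ln q+63)+m+1$, and $m+1\leq2^{2m-5}\leq Q$.
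\end{proof}

\section{Conclusion}\label{sec:conclusion}

For GPCR games with $m\geq4$ states and denominator $q$, the worst-case index and the worst-case turnpike horizon are both of order $q^{2m-5}\ln q$. The ratio between our two bounds is bounded by an absolute constant, and it tends to $1$ as $q$ grows, uniformly in $m$. A single choice of the robber, between two actions in one state, is enough to pass from the linear bound of Corollary~\ref{cor:valid} to this worst case.

Three questions remain. First, we have not determined the leading constant when $q$ is fixed and $m$ grows, and we do not know whether the Waiting Robber game attains it. Second, the worst case may be much smaller in games whose randomness is dictated by a graph. The probabilistic Zombies and Survivors game \cite{Zombies} is a natural one to examine, since there only the robber makes choices. Third, Proposition~\ref{prop:hard} concerns one given state. It leaves open whether one can decide in polynomial time that all the states of a game are stationary.

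\appendix

\section{Simple stochastic games with few coin tosses}

In a simple stochastic game, let $\val(x)$ be the value of a vertex $x$. Let $\val_t(x)$ be its value when Max must reach the target with at most $t$ coin tosses, the other moves not being counted. The algorithm of \cite{IM} spends one iteration per coin toss, and runs for $O(r2^r)$ iterations when there are $r$ coin vertices. Our method gives the exact order of the number of tosses needed to rank the values.

\begin{theorem}\label{thm:ssg}
Consider a simple stochastic game with $r\geq3$ coin vertices and any number of other vertices. Let $D$ be the least common denominator of its values. For all $t\geq2^{r+8}$, we have $0\leq\val-\val_t<1/(2D)$, and hence
\[
\val(x)<\val(x')\quad\text{implies}\quad\val_t(x)<\val_t(x').
\]
For each $r\geq3$, there is such a game in which this implication fails for all $1\leq t<2^{r-2}$.
\end{theorem}

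\begin{proof}
Fix a memoryless strategy $\sigma$ of Max that is optimal from every vertex \cite{Condon,GH}. Let $U$ be the set of coin vertices of positive value, and let $\one$ be the target. If $\val(z)=0$, put $R(z)=\{\zero\}$. Otherwise, consider the paths from $z$ that follow $\sigma$ and stop as soon as they are at a coin vertex or at the target. The value does not decrease along these paths. They contain no cycle, since Min could otherwise prevent $\sigma$ from ever winning. Let $R(z)\subseteq U\cup\{\one\}$ be the set of their endpoints. Then $\val(z)$ is the minimum of $\val$ on $R(z)$.

Let $x\in U$ have arcs to $z$ and $z'$. Give $x$ one action for each pair in $R(z)\times R(z')$, leading to either member of the pair with probability $1/2$. Min can carry out any policy against $\sigma$, so no policy confines the play to a non-empty subset of $U$. We thus have a stopping process with $q=2$, whose value function is $\val$. By induction on $t$, the strategy $\sigma$ reaches the target from any vertex $z$, with at most $t$ tosses, with probability at least $\min_{R(z)}y_t$.

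Apply Proposition~\ref{prop:decay} with the even number $u\in\{r+1,r+2\}$. We have $|U|\leq u-1$ and $Q\leq2^{r+1}$, so $t_0\leq2^{r+1}(2\ln2+126)\leq2^{r+8}$. This proves the first assertion.

For the second, we imitate Example~\ref{ex:ladder}. A vertex of Min has arcs to two coin vertices $x$ and $x'$. From $x$, the token goes to the target or to a dead end. The vertex $x'$ begins a path of $r-1$ coin vertices that leads to the target, and the other arc of each of them returns to the vertex of Min. Then $\val(x)=1/2$ and $\val(x')=1/2+2^{-r}$. If Min always chooses $x'$, the target is reached only after a run of $r-1$ successes. For $1\leq t<2^{r-2}$, we therefore have $\val_t(x')\leq t2^{1-r}<1/2=\val_t(x)$.
\end{proof}

\end{document}
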